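# The Exact Noise Threshold for Inferring Relevant Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function $f$ of $n$ attributes depends on at most $d$ of them. We want to find these relevant attributes from random examples in which every attribute has been flipped at its own unknown rate, which is at most $\delta$. Arpe and Reischuk solved this problem when a certain score separates relevant from irrelevant attributes by a gap $\varepsilon$ and $\delta\le\varepsilon/12$. Such a gap may be absent or exponentially small in $d$.

We remove the gap condition and determine exactly how much noise can be tolerated. The attributes may depend on each other, as long as each takes both values with probability at least $\gamma$ given all the others. The relevant attributes can be inferred for all functions and all such distributions if and only if
$$(1-2\delta)^d>1-2\gamma .$$
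In that case $O(\gamma^{-d}(d\log n+4^d))$ examples suffice and $\Omega(\gamma^{-d}d\log n)$ are necessary for large $n$, with constants that depend only on $\gamma$ and $(1-2\delta)^d$. We also show that under the gap condition the exact tolerance is $\delta(1-\delta)<2\varepsilon$.

## 1 Introduction

Attributes in a data set are usually correlated, and they are recorded by instruments of differing and unknown quality. Together, these two effects make it hard to tell which attributes determine a classification. A precisely measured irrelevant attribute may say more about the label than a poorly measured relevant one.

We study this difficulty for a function $f:\{0,1\}^n\to\{0,1\}$ with at most $d$ relevant attributes. Examples are drawn from an unknown distribution, and attribute $x_i$ is then flipped with an unknown probability $\delta_i\le\delta$. Two questions arise:

1. Up to which value of $\delta$ do the disturbed examples determine the relevant attributes?
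2. Below that value, how large must the sample be?

The main theorem of Arpe and Reischuk [2, Theorem 8] gives a sufficient condition. If their scores $\alpha_i$ separate relevant from irrelevant attributes by a gap $\varepsilon$, and $\delta\le\varepsilon/12$, then ranking by empirical scores succeeds with $O(\varepsilon^{-2}\log n)$ examples. In Section 3 we sharpen this theorem. Ranking works whenever $\delta(1-\delta)<2\varepsilon$, and no algorithm can do better from the gap condition alone. The gap is zero for parities and exponentially small for monomials, so further progress needs a different hypothesis.

Our hypothesis does not involve $f$. We ask that no attribute can be predicted from the others with error below $\gamma$. This holds for product distributions with probabilities in $[\gamma,1-\gamma]$ and, with a suitable constant $\gamma$, for Ising models of bounded width.

Section 4 presents an algorithm called KNOCKOUT, which is analyzed in Section 5. The main result is Theorem 2 in Section 6. It shows that KNOCKOUT succeeds for every $f$ with $O(\log n)$ examples whenever
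$$\delta<\delta^*(\gamma,d):=\tfrac12\left(1-(1-2\gamma)^{1/d}\right),$$
and that for $\delta\ge\delta^*$ no algorithm succeeds with any number of examples. Note that $\delta^*\ge\gamma/d$. For comparison, [2] guarantees a tolerance of at most $\gamma^d/12$ for the AND of $d$ independent attributes that are each $1$ with probability $\gamma$. Section 7 shows that the coefficient of $\log n$ in our sample bound has the optimal dependence on $d$.

The key step is Lemma 3. If noise is "removed" from an unpredictable distribution that was never disturbed, the result is still an unpredictable distribution, with a precisely controlled loss. When two explanations of the data are compared, this eliminates the noise on all attributes that they do not share. Two inequalities then show that the noise on the shared attributes cannot reconcile the explanations.

Attribute noise was introduced by Shackelford and Volper [14]. For the uniform distribution, Fourier methods handle high noise rates; see Bshouty, Jackson, and Tamon [6]. The closest successor of [2] is the later work of Arpe and Reischuk [3], which infers relevant attributes at all rates bounded away from $1/2$, but for uniform and product distributions only.

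For dependent attributes with unknown unequal rates, Goldman and Sloan [11] showed that two different variables can explain exactly the same data. Cheraghchi, Grigorescu, Juba, Wimmer, and Xie [8] extended this obstruction, and they obtained lists of candidate conjunctions under limited independence. Our impossibility result adapts the idea of these two papers. Chandrasekaran and Klivans [7] learn functions of few variables under smoothed Markov random fields, without attribute noise. For the related problem of recovering a graphical model under unknown noise, see [5, 12]. To our knowledge, no exact noise threshold for arbitrary functions of dependent attributes was known.

## 2 Preliminaries

Throughout, $n\ge2$, $1\le d\le n$, $0<\gamma\le\frac12$, and $0\le\delta<\frac12$. We abbreviate
$$\theta=1-2\gamma,\qquad \rho=1-2\delta,\qquad R=\rho^d .$$
Parameters given to an algorithm are assumed to be rational.

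Let $x^i$ be the vector $x$ with bit $i$ flipped. Attribute $i$ is *relevant* for $f$ if $f(x)\ne f(x^i)$ for some $x$. The sets of relevant and irrelevant attributes are $V^+$ and $V^-$.

A *disturbed example* is a pair $(x\oplus\xi;f(x))$. Here $x$ is drawn from a distribution $p$, and the bits $\xi_i$ are independent of each other and of $x$, with $\Pr(\xi_i=1)=\delta_i$. A *disturbed sample* $T$ consists of $m$ independent disturbed examples. An algorithm is *successful* if it outputs exactly $V^+$. It is given neither $p$ nor the $\delta_i$.

For $U\subseteq\{1,\dots,n\}$ and $h:\{0,1\}^U\to\mathbb R$, put
$$E_ih(x)=\frac{h(x)+h(x^i)}2,\qquad D_ih(x)=\frac{h(x)-h(x^i)}2 .$$
These operators commute, and $E_i$ and $D_i$ are complementary projections. For $r\in(0,1]^U$ define
$$N_r=\prod_{i\in U}(E_i+r_iD_i),\qquad \pi(r)=\prod_{i\in U}r_i .$$
The operator $N_r$ describes independent flips at rates $(1-r_i)/2$. It is invertible and preserves pointwise inequalities. Moreover $N_rN_s=N_{rs}$, where vectors are multiplied coordinatewise.

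**Definition 1** A distribution is *$\gamma$-unpredictable* if it has full support and each attribute takes both values with probability at least $\gamma$, conditioned on any values of the other attributes. For $0\le\tau<1$, a positive function $h$ is *$\tau$-flat* if $|D_ih|\le\tau E_ih$ for all $i$. Equivalently, for all $x$ and $i$,
$$h(x^i)\le L_\tau\, h(x),\qquad\text{where } L_\tau=\frac{1+\tau}{1-\tau}.$$

A distribution is $\gamma$-unpredictable exactly if it is $\theta$-flat. Such distributions are also called strong Santha–Vazirani sources (see [10]). Flatness is preserved by taking marginals and by averaging translates $x\mapsto h(x\oplus\xi)$. By the chain rule, a $\theta$-flat distribution on at most $d$ bits gives each point probability at least $\gamma^d$.

We write $\mathrm{KL}$ for relative entropy with natural logarithms, and
$$H(P,Q)=\Big(\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2\Big)^{1/2}$$
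for the Hellinger metric. It is standard that $H^2\le\mathrm{KL}\le\chi^2$. We use three known facts.

**Fact 1 (McDiarmid [13])** Let $Z$ be a function of $m$ independent variables that changes by at most $1/m$ when one variable is changed. For $z>0$, each of the events $Z\ge\mathbb EZ+z$ and $Z\le\mathbb EZ-z$ has probability at most $e^{-2mz^2}$.

**Fact 2 (Agrawal [1, Theorem I.3])** Let $\hat P$ be the empirical distribution of $m$ independent draws from a distribution $P$ on $K$ points. Then $\mathbb E\exp(\frac m2\mathrm{KL}(\hat P\|P))\le2^{K-1}$. Consequently, for $z>0$,
$$\Pr(H(\hat P,P)\ge z)\le2^Ke^{-mz^2/2}.$$

**Fact 3 (Fano's inequality; see [9])** Let $\mathrm{KL}(P_i\|P_0)\le D$ for $i=1,\dots,M$. Suppose an algorithm recovers $i$ from $m$ independent draws of $P_i$ with probability at least $\frac12$, for each $i\ge 1$. Then $mD\ge\frac12\ln(M/4)$.

## 3 The Limits of Ranking

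We begin with two instances that cannot be told apart. As in [11, 8], the idea is to exchange the roles of correlation and noise. The construction in [8] correlates attributes in pairs. We correlate only two parities, so the required noise can be spread over $d$ attributes. Write $\chi_V(x)=(-1)^{\sum_{i\in V}x_i}$.

**Lemma 1** *Let $0<\tau<1$, and let $V,W$ be disjoint sets of $d$ attributes. The distribution $p=2^{-n}(1+\tau\chi_V\chi_W)$ is $\tau$-flat. Under $p$, the following two instances produce the same distribution of disturbed examples:*

*(a) $f$ is the parity of $V$, and only the attributes in $V$ are disturbed, each at rate $(1-\tau^{1/d})/2$;*

*(b) the same with $W$ in place of $V$.*

**Proof:** For $i\in V\cup W$ we have $|D_ip|=\tau E_ip$, and otherwise $D_ip=0$. Put $\sigma=(-1)^y$. In (a), the undisturbed example $(x;y)$ has probability
$$2^{-n-1}(1+\tau\chi_V\chi_W)(1+\sigma\chi_V)=2^{-n-1}(1+\tau\sigma\chi_W)(1+\sigma\chi_V).$$
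The noise multiplies $\chi_V$ by $\tau$. The result $2^{-n-1}(1+\tau\sigma\chi_W)(1+\tau\sigma\chi_V)$ is symmetric in $V$ and $W$. □

The score used in [2] is
$$\alpha_i=\Pr(x_i=0,f=0)\Pr(x_i=1,f=1)+\Pr(x_i=1,f=0)\Pr(x_i=0,f=1).$$
Let $S_i$ be the set of unordered pairs of examples in $T$ that differ both in the label and in the observed attribute $i$. TARGET RANKING outputs the $d$ attributes with the largest $|S_i|$. MODEST TARGET RANKING outputs those with the smallest.

**Theorem 1** *Let $p$ be arbitrary, $|V^+|=d$, and $c,\varepsilon>0$. Suppose that $\alpha_i-\alpha_j\ge\varepsilon$ for all $i\in V^+$ and $j\in V^-$, and that all rates are at most $\delta$.*

*(a) If $\delta(1-\delta)<2\varepsilon$, then* TARGET RANKING *is successful with probability at least $1-n^{-c}$, provided that*
$$m\ge\frac{2(c+1)\ln n}{\hat\varepsilon^{\,2}},\qquad\text{where }\ \hat\varepsilon=\min\Big\{\varepsilon-\frac{\delta(1-\delta)}2,\ \rho^2\varepsilon\Big\}.$$
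*The same holds for* MODEST TARGET RANKING *if the gap is reversed.*

*(b) If $\delta(1-\delta)\ge2\varepsilon$, then already for $d=1$ no algorithm is successful with probability greater than $\frac12$ on all such instances.*

**Proof:** (a) Put $\nu=\Pr(f=0)\Pr(f=1)$ and $\mu_{iy}=\mathbb E[(-1)^{x_i}\mid f=y]$. Then
$$\alpha_i=\frac\nu2-z_i,\qquad\text{where } z_i=\frac{\nu\mu_{i0}\mu_{i1}}2\in\Big[-\frac18,\frac18\Big].$$
Noise multiplies both $\mu_{i0}$ and $\mu_{i1}$ by $r_i=1-2\delta_i$. The score of the disturbed distribution is therefore
$$\hat\alpha_i=\nu/2-r_i^2z_i=\alpha_i+(1-r_i^2)z_i .$$

Suppose $\alpha_i-\alpha_j=z_j-z_i\ge\varepsilon$. If $z_iz_j\ge0$, the two correction terms differ by at most $(1-\rho^2)/8=\delta(1-\delta)/2$. Otherwise $z_i<0<z_j$, and then $\hat\alpha_i-\hat\alpha_j\ge\rho^2\varepsilon$. In both cases $\hat\alpha_i-\hat\alpha_j\ge\hat\varepsilon$.

The variable $|S_i|/(m(m-1))$ has mean $\hat\alpha_i$ and satisfies the hypothesis of Fact 1. The ranking can fail only if one of these $n$ variables deviates by at least $\hat\varepsilon/2$ in the unfavorable direction. This has probability at most $ne^{-m\hat\varepsilon^2/2}\le n^{-c}$.

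(b) Apply Lemma 1 with $V=\{1\}$, $W=\{2\}$, and $\tau=\rho$. In either instance, the relevant attribute has score $1/4$, its partner has score $(1+\rho^2)/8$, and all others have score $1/8$. The gap is $\delta(1-\delta)/2\ge\varepsilon$, yet the two instances produce the same data. □

Since $\varepsilon\le\frac14$, the condition $\delta\le\varepsilon/12$ gives $\hat\varepsilon\ge\frac{11}{12}\varepsilon$. Thus part (a) contains Theorem 8 of [2], with the factor $48$ in the sample size reduced to $3$.

## 4 From Ranking to Knockout

In this section and the next, assume $R>\theta$ and put
$$\eta=\frac{R\,(R-\theta)\,\gamma^{d/2}}{1000}.$$
Instead of scoring single attributes, we ask whether a set $W$ can account for the data seen on a larger set $U$.

**Definition 2** Let $W\subseteq U$ and $|W|\le d$. A *$W$-explanation on $U$* is a triple $(q,g,s)$ such that

- $q$ is a $\theta$-flat distribution on $\{0,1\}^U$;
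- $g:\{0,1\}^U\to\{0,1\}$ depends only on attributes in $W$;
- $s_i\in[\rho,1]$ for $i\in W$, and $s_i=1$ for $i\in U\setminus W$.

It *generates* the distribution $Q(x,y)=N_s(q\,\mathbf 1_{g=y})(x)$. Let $\mathcal M(W,U)$ be the set of distributions generated in this way.

For $|U|\le2d$, fix a finite set $\mathcal M_0(W,U)\subseteq\mathcal M(W,U)$ that comes within Hellinger distance $\eta/4$ of every member of $\mathcal M(W,U)$. Such a set can be computed by discretization. Indeed, for each $g$ the pair $(q,s)$ ranges over a bounded rational polytope, $Q$ is a polynomial function of $(q,s)$, and $H^2$ is at most the $\ell_1$ distance. Up to renaming attributes, these finite sets do not depend on $n$.

Let $\hat P_U$ be the empirical distribution of the observed attributes in $U$ together with the label. The algorithm in Figure 1 keeps a current candidate and lets each further set challenge it once. Its test is an instance of the classical minimum Hellinger distance method [4].

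```
Algorithm Knockout

input T, d, γ, δ
list all sets of at most d attributes as W_1, ..., W_J
     such that |W_1| ≥ |W_2| ≥ ... ≥ |W_J|
Z := W_1
for l = 2 to J do
    U := Z ∪ W_l
    if H(P̂_U, Q) ≤ 0.6 η for some Q ∈ M_0(W_l, U)
       then Z := W_l
output Z
```

Figure 1: Algorithm KNOCKOUT

There are $O(n^d)$ rounds. Each takes $O(dm)$ steps to tabulate $\hat P_U$, plus a number of steps that depends only on $d$, $\gamma$, and $\delta$.

## 5 Probabilistic Analysis of the Knockout Strategy

We show that an explanation which omits a relevant attribute stays at distance at least $\eta$ from the true distribution.

### 5.1 Adding Noise

Let $\lambda(r)=\prod_i\frac{1+r_i}2$ be the probability that no bit is flipped. Clearly $\lambda(r)^2\ge\pi(r)$, and $N_rh\ge\lambda(r)h$ for $h\ge0$.

**Lemma 2** *Let $r\in(0,1]^U$, let $p$ be $\tau$-flat, and put $L=L_\tau$.*

*(a) $|N_r^{-1}h|\le\pi(r)^{-1}N_r|h|$ for every real function $h$.*

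*(b) $N_rp\le\pi(r)^{-(L-1)/2}\,p$.*

*(c) $\lambda(r)\,p\ge\pi(r)^{L/2}N_rp$.*

*(d) $t^{(L-1)/2}\ge e^{-\sqrt\tau}$ for every positive $t\ge\tau$.*

**Proof:** In one coordinate, the inverse operator is
$$h\mapsto\frac1{r_i}\Big(\frac{1+r_i}2h(x)-\frac{1-r_i}2h(x^i)\Big).$$
Applying the triangle inequality in each coordinate gives (a).

Flatness implies $p(x\oplus\xi)\le L^{|\xi|}p(x)$, where $|\xi|$ is the Hamming weight. Hence
$$N_rp\le p\cdot\prod_i\Big(\frac{1+r_i}2+L\,\frac{1-r_i}2\Big).$$
The $i$-th factor equals $1+\frac{L-1}2(1-r_i)$, which is at most $r_i^{-(L-1)/2}$ because $1-r_i\le\ln\frac1{r_i}$. This gives (b).

The same factor equals $\frac{1+r_i}2\big(1+L\frac{1-r_i}{1+r_i}\big)$. This is at most $\frac{1+r_i}2\,r_i^{-L/2}$, because $\frac{1-r_i}{1+r_i}=\tanh(\frac12\ln\frac1{r_i})\le\frac12\ln\frac1{r_i}$. This gives (c).

Part (d) is trivial for $\tau=0$. For $\tau>0$, use $\frac{L-1}2=\frac\tau{1-\tau}$ and $\ln\frac1\tau\le\frac{1-\tau}{\sqrt\tau}$. The latter is the inequality $z\le\sinh z$ at $z=\frac12\ln\frac1\tau$. □

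### 5.2 Removing Noise

Inverting the noise is a standard device when the rates are known [14, 6, 3]. We need to apply the inverse to a distribution that was never disturbed. In general this produces negative values, but flatness prevents that.

**Lemma 3** *If $p$ is $\tau$-flat, $r\in(0,1]^U$, and $\pi(r)>\tau$, then $N_r^{-1}p$ is $(\tau/\pi(r))$-flat.*

**Proof:** For $\tau=0$ the function $p$ is constant, so let $\tau>0$. By induction it suffices to treat a single coordinate $i$ and a number $r\in(\tau,1]$. Put $\tilde p=(E_i+r^{-1}D_i)p$.

We have $E_i\tilde p=E_ip>0$ and $|D_i\tilde p|\le(\tau/r)E_i\tilde p$. This is the required inequality in direction $i$, and it also shows $\tilde p>0$.

Now let $k\ne i$, fix $x$, and put $K=1/\tau$. Consider the affine function
$$\varphi(u,v)=\big(E_iE_k+uD_iE_k+vE_iD_k+KD_iD_k\big)p\,(x).$$
Whenever $uv=K$, it factors as
$$\varphi(u,v)=(E_i+uD_i)(E_k+vD_k)p\,(x).\tag{1}$$

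For every coordinate $l$, the operator $E_l+D_l$ is the identity and $E_l-D_l$ flips bit $l$. Furthermore $(E_l\pm KD_l)p\ge0$ by flatness. So (1) shows that $\varphi\ge0$ at the four points $\pm(1,K)$ and $\pm(K,1)$. Hence $\varphi\ge0$ on their convex hull, which is the rectangle
$$|u+v|\le K+1,\qquad|u-v|\le K-1 .$$

The point $(u,v)=(1/r,\,r/\tau)$ lies in this rectangle, since $u,v\in[1,K]$ and $u+v\le1+uv=1+K$. By (1),
$$\Big(E_k+\frac r\tau D_k\Big)\tilde p\,(x)\ge0 .$$
Using this at both $x$ and $x^k$ yields $|D_k\tilde p|\le(\tau/r)E_k\tilde p$. □

### 5.3 Separating Two Explanations

The next lemma compares two explanations whose *combined* noise is bounded.

**Lemma 4** *Let $0<t\le1$ and $0\le\kappa<1$. Let $p,q$ be $\kappa t$-flat functions on $\{0,1\}^U$, and let $a,b\in(0,1]^U$ satisfy $\pi(a)\pi(b)\ge t$. Let $f,g$ be Boolean functions such that $g$ does not depend on attribute $j$. Put*
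$$\Delta=\sum_{y\in\{0,1\}}\big|N_a(p\mathbf 1_{f=y})-N_b(q\mathbf 1_{g=y})\big| .$$
*Then every $x$ with $f(x)\ne f(x^j)$ satisfies*
$$E_jN_a\Delta(x)\ge\frac{t(1-\kappa)}{50}\,E_jp(x).$$

**Proof:** Put $\tau=\kappa t$, $L=L_\tau$, and $w=E_jp$. The function $w$ is $\tau$-flat. Define
$$\omega=\frac{E_jN_a\Delta(x)}{w(x)},\qquad X=\pi(a)^{L/2},\qquad Y=\pi(b)^{L/2}.$$
By Lemma 2(d),
$$XY\ge t^{L/2}\ge\sqrt t\;e^{-\sqrt\tau}.\tag{2}$$
We derive two upper bounds that contradict (2) when $\omega$ is small.

*Step 1: the noise $a$ must hide the influence of attribute $j$.* Let $F=(-1)^f$ and $G=(-1)^g$. Both $|N_a(pF)-N_b(qG)|$ and $|N_ap-N_bq|$ are at most $\Delta$. Since $G$ does not depend on $j$, we have $|D_j(qG)|=|D_jq|\le\tau E_jq$. Using $|D_jh|\le E_j|h|$, we obtain the pointwise bound
$$|N_aD_j(pF)|\ \le\ \tau E_jN_bq+E_j\Delta\ \le\ \tau N_aw+2E_j\Delta .$$
Because $F(x^j)=-F(x)$, we have $|D_j(pF)(x)|=w(x)$. Lemma 2(a), applied to $h=N_aD_j(pF)$, and then Lemma 2(b) give
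$$w(x)\le\pi(a)^{-1}\big(\tau N_{a^2}w(x)+2\omega\,w(x)\big)\le\big(\tau\,\pi(a)^{-L}+2\omega\,\pi(a)^{-1}\big)w(x).$$
Multiplying by $\pi(a)^L/w(x)$ and using $L\ge1$, we get
$$X^2\le\tau+2\omega .\tag{3}$$

*Step 2: the noises $a$ and $b$ must hide a disagreement between $f$ and $g$.* Choose $z\in\{x,x^j\}$ with $f(z)\ne g(z)$, and put $M=N_ap(z)$. By Lemma 2(c),
$$N_a(p\mathbf 1_{f=f(z)})(z)\ge\lambda(a)p(z)\ge XM .$$
In the same way,
$$N_b(q\mathbf 1_{g=g(z)})(z)\ge Y\,N_bq(z)\ge YM-\Delta(z),$$
and therefore $N_a(p\mathbf 1_{f=g(z)})(z)\ge YM-2\Delta(z)$. Adding the contributions of the two labels yields
$$M\ge(X+Y)M-2\Delta(z).$$
Furthermore,
$$\omega\,w(x)=E_jN_a\Delta(z)\ge\tfrac12\lambda(a)\Delta(z),\qquad M\ge\lambda(a)p(z)\ge\lambda(a)(1-\tau)w(x).$$
Since $\lambda(a)^2\ge\pi(a)\ge t$, it follows that
$$X+Y\le1+\zeta,\qquad\text{where }\zeta=\frac{4\omega}{t(1-\tau)} .\tag{4}$$

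*Step 3: combining the bounds.* Assume that $\omega<t(1-\kappa)/50$.

*Case 1: $\tau\ge\frac12$.* The function $ze^{-z}$ increases on $[0,1]$. So (2) gives
$$XY\ge\sqrt\tau\,e^{-\sqrt\tau}\ge\tfrac1{\sqrt2}\,e^{-1/\sqrt2}>\tfrac13,$$
and thus $X+Y>2/\sqrt3>1.15$. But $1-\tau\ge1-\kappa$ implies $\zeta<0.08$. This contradicts (4).

*Case 2: $\tau<\frac12$.* Now $\zeta\le8\omega/t$. Put $\sigma=\sqrt{\tau+2\omega}$. Then $\sqrt\tau\le\sigma\le\sqrt t\le1$, and $X\le\sigma$ by (3). By (4),
$$XY\le X(1-X)+\zeta X\le Xe^{-X}+\zeta\sigma\le\sigma e^{-\sigma}+\zeta\sigma\le\sigma e^{-\sqrt\tau}(1+3\zeta).$$
Compare this with (2), square, and divide by $t$:
$$1\le\Big(\kappa+\frac{2\omega}t\Big)\Big(1+\frac{24\omega}t\Big)^2\le\exp\Big(\kappa-1+\frac{50\omega}t\Big)<1 .$$
This is again a contradiction. □

Two explanations together may disturb up to $2d$ attributes. Used directly, Lemma 4 would therefore require $\rho^{2d}>\theta$. Lemma 3 lets us reach the exact condition $\rho^d>\theta$.

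**Lemma 5** *Let $|V|,|W|\le d$ and $U=V\cup W$. Let $P$ be generated by a $V$-explanation $(p,f,r)$ on $U$ such that $f$ depends on some $j\in V\setminus W$. Then $H(P,Q)\ge\eta$ for all $Q\in\mathcal M(W,U)$.*

**Proof:** Let $(q,g,s)$ generate $Q$. Put
$$A=V\setminus W,\quad B=W\setminus V,\quad C=V\cap W,\qquad t=\rho^{|C|},\quad\kappa=\theta/R .$$
Let $r_A$ agree with $r$ on $A$ and equal $1$ elsewhere, and define $s_B$ likewise. Since $|A|,|B|\le d-|C|$, both $\pi(r_A)$ and $\pi(s_B)$ are at least $R/t>\theta$. By Lemma 3, the functions
$$p'=N_{s_B}^{-1}\,p\qquad\text{and}\qquad q'=N_{r_A}^{-1}\,q$$
are $\kappa t$-flat.

Define $u,a,b\in(0,1]^U$ as follows.

| | $u_i$ | $a_i$ | $b_i$ |
|---|---|---|---|
| $i\in A$ | $r_i$ | $1$ | $1$ |
| $i\in B$ | $s_i$ | $1$ | $1$ |
| $i\in C$ | $\max\{r_i,s_i\}$ | $r_i/u_i$ | $s_i/u_i$ |

Then $ua=r\,s_B$ and $ub=s\,r_A$. For $i\in C$, one of $a_i,b_i$ equals $1$ and the other is at least $\rho$. Hence
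$$\pi(a)\pi(b)\ge t,\qquad\pi(u)\ge\rho^{2d-|C|}=R^2/t .$$

Since $f$ does not depend on $B$ and $g$ does not depend on $A$,
$$P(\cdot,y)=N_uN_a(p'\mathbf 1_{f=y}),\qquad Q(\cdot,y)=N_uN_b(q'\mathbf 1_{g=y}).$$
Let $\Gamma=\sum_y|P(\cdot,y)-Q(\cdot,y)|$, and let $\Delta$ be the function of Lemma 4 for $p',q',a,b$. Lemma 2(a) gives $\Delta\le(t/R^2)\,N_u\Gamma$.

Choose $v\in\{0,1\}^V$ at which flipping bit $j$ changes $f$. Lemma 4 applies at $(v,z)$ for every $z\in\{0,1\}^B$, and yields
$$\frac{R(R-\theta)}{50}\,E_jp'(v,z)\le E_jN_{ua}\Gamma(v,z).$$
Sum this inequality over $z$, and let a bar denote such a sum. Noise operators on $B$ and their inverses do not change these sums. Hence
$$\frac{R(R-\theta)}{50}\,E_j\bar p(v)\le E_jN_r\bar\Gamma(v).\tag{5}$$

Let $P_V=N_r\bar p$ be the distribution of the attributes in $V$ under $P$. Let $\Lambda$ be the maximum of $\bar\Gamma/P_V$, attained at a point $v'$. Since $\bar p$ is $\theta$-flat and $\pi(r)\ge R>\theta$, Lemma 2(b) and (d) give
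$$N_r\bar\Gamma\le\Lambda N_{r^2}\bar p\le\Lambda\,\pi(r)^{-(L_\theta-1)}\,\bar p\le e^2\Lambda\,\bar p .$$
Together with (5), this shows $\Lambda\ge R(R-\theta)/400$.

Finally, write $H=H(P,Q)$ and $\psi=H/\sqrt{P_V(v')}$. Apply the Cauchy–Schwarz and triangle inequalities on the points with $x_V=v'$:
$$\bar\Gamma(v')=\sum\big|\sqrt P-\sqrt Q\big|\,\big(\sqrt P+\sqrt Q\big)\le H\,\big(2\sqrt{P_V(v')}+H\big).$$
Thus $\Lambda\le\psi(2+\psi)$. So either $\psi\ge\frac12$ or $\psi\ge\Lambda/2.5$, and in both cases $\psi\ge R(R-\theta)/1000$. Since $P_V$ is $\theta$-flat, $P_V(v')\ge\gamma^d$. Therefore $H\ge\eta$. □

## 6 Robust Inference

We can now prove the main result.

**Theorem 2**

*(a) Suppose $(1-2\delta)^d>1-2\gamma$. Let $f$ be any function with at most $d$ relevant attributes, and let $p$ be any $\gamma$-unpredictable distribution. Let $\delta_i\le\delta$ for $i\in V^+$; the rates of the irrelevant attributes may be arbitrary. For every $c>0$,* KNOCKOUT *is successful with probability at least $1-n^{-c}$, provided that*
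$$m\ \ge\ C_0\,\frac{4^d+(d+c)\ln n}{R^2\,(R-\theta)^2\,\gamma^d},$$
*where $R=(1-2\delta)^d$, $\theta=1-2\gamma$, and $C_0=64\cdot10^6$.*

*(b) Suppose $(1-2\delta)^d\le1-2\gamma$ and $n\ge2d$. Then there are two instances with the same $\gamma$-unpredictable distribution, with all rates at most $\delta$, and with disjoint sets of $d$ relevant attributes, whose disturbed examples are identically distributed. No algorithm is successful on both with probability greater than $\frac12$, whatever the sample size.*

**Proof:** (a) Let $V=V^+$. For $U\supseteq V$, let $P_U$ be the true distribution of the observed attributes in $U$ together with the label.

Flips outside $V$ do not affect $f$, so we may regard them as part of the input distribution. This replaces the marginal of $p$ on $U$ by an average of its translates, which is still $\theta$-flat. Thus $P_U$ is generated by a $V$-explanation on $U$ whose function is $f$.

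Consider the event that
$$H(\hat P_{V\cup W},P_{V\cup W})\le\eta/4\quad\text{for all $W$ with }|W|\le d .\tag{6}$$
There are at most $(n+1)^d\le n^{2d}$ such sets, and each distribution lives on at most $2\cdot4^d$ points. The assumption on $m$ says that $m\ge64\,\eta^{-2}(4^d+(d+c)\ln n)$. By Fact 2, the event (6) fails with probability at most
$$n^{2d}\,2^{2\cdot4^d}\,e^{-m\eta^2/32}\le n^{-c}.$$

Assume (6). If $V$ is not the initial candidate, it challenges some candidate $Z$ on $U=Z\cup V$. The set $\mathcal M_0(V,U)$ has a member within $\eta/4$ of $P_U$, and hence within $\eta/2$ of $\hat P_U$. So $V$ becomes the candidate.

Every later challenger $W$ satisfies $W\ne V$ and $|W|\le|V|$, so it omits a relevant attribute. By Lemma 5 and (6), every member of $\mathcal M_0(W,V\cup W)$ has distance at least $3\eta/4$ from $\hat P_{V\cup W}$. Hence $V$ is never replaced.

(b) Here $0<R\le\theta<1$. Apply Lemma 1 with $\tau=\theta$. The rate used there is $(1-\theta^{1/d})/2\le\delta$. □

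The proof of (a) uses unpredictability only for marginals on at most $2d$ attributes. It also shows that the distances in Figure 1 need only be computed to within $\eta/20$. We have not optimized $C_0$.

**Corollary 1** *For every fixed $\gamma$, noise rates up to $\gamma/(2d)$ can be tolerated for all functions with at most $d$ relevant attributes and all $\gamma$-unpredictable distributions. A sample of size $O(\gamma^{-d}(4^d+d\log n))$ gives success probability at least $1-1/n$.*

**Proof:** For $\delta=\gamma/(2d)$, Bernoulli's inequality gives $R\ge1-\gamma$. Thus $R\ge\frac12$ and $R-\theta\ge\gamma$. □

**Corollary 2 (Ising models)** *Let $p(x)\propto\exp\big(\sum_{i<k}J_{ik}\sigma_i\sigma_k+\sum_ih_i\sigma_i\big)$, where $\sigma_i=(-1)^{x_i}$ and $J$ is symmetric. Suppose $|h_i|+\sum_{k\ne i}|J_{ik}|\le\beta$ for all $i$. If $(1-2\delta)^d>\tanh\beta$, then for fixed $d,\delta,\beta$ the relevant attributes of every function of at most $d$ variables can be inferred from $O(\log n)$ disturbed examples.*

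**Proof:** Flipping one bit changes $p$ by a factor of at most $e^{2\beta}$, so $p$ is $(\tanh\beta)$-flat. □

## 7 A Lower Bound on the Number of Examples

The term $\gamma^{-d}d\ln n$ in Theorem 2 is needed even when the attributes are independent and the learner knows both their distribution and the noise rates.

**Theorem 3** *Let $d\ge2$ and $\delta>0$. An algorithm that is successful with probability at least $\frac12$ for all functions with $d$ relevant attributes, all $\gamma$-unpredictable distributions, and all rates at most $\delta$ needs*
$$m\ \ge\ \frac{1-R}{8\,\gamma^{d-1}}\;\ln\left(\frac14\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}\right)$$
*examples.*

**Proof:** Let the attributes be independent with $\Pr(x_i=1)=\gamma$. Disturb those in $K=\{1,\dots,\lceil d/2\rceil\}$ at rate $\delta$, and leave the others intact. For each set $Z$ of $\lfloor d/2\rfloor$ attributes outside $K$, define
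$$f_0=\bigoplus_{i\in K}x_i,\qquad f_Z=f_0\oplus\bigwedge_{i\in K\cup Z}x_i .$$
The polynomial of $f_Z$ over $\mathrm{GF}(2)$ contains the monomial $\prod_{i\in K\cup Z}x_i$. So the relevant attributes of $f_Z$ are exactly $K\cup Z$.

Let $P_0$ and $P_Z$ be the corresponding distributions of disturbed examples. The observed vector $\hat x$ has the same distribution under both. Given $\hat x$, the probabilities of label $1$ differ by at most
$$\omega(\hat x)=\Pr(x_i=1\text{ for all }i\in K\cup Z\mid\hat x),$$
and $\mathbb E\,\omega=\gamma^d$.

Let $\beta(\hat x)$ be the conditional probability of label $1$ under $P_0$. Given $\hat x$, the bits $x_i$ with $i\in K$ are independent, and each takes both values with probability at least $\delta\gamma$. Thus $|1-2\beta|\le(1-2\delta\gamma)^{|K|}$, and
$$4\beta(1-\beta)\ge1-(1-2\delta\gamma)^d\ge\gamma(1-R).$$
The last step uses the concavity of $z\mapsto1-(1-z)^d$ on $[0,1]$.

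Bounding relative entropy by the $\chi^2$ divergence and using $\omega^2\le\omega$, we obtain
$$\mathrm{KL}(P_Z\|P_0)\le\mathbb E\,\frac{\omega^2}{\beta(1-\beta)}\le\frac{4\gamma^{d-1}}{1-R}.$$
A successful algorithm recovers $Z$, so Fact 3 completes the proof. □

**Corollary 3** *Let $d\ge2$, $\theta<R<1$, and $\ln n\ge4^d/d$. The number of examples needed to infer the relevant attributes with probability at least $\frac23$ is $\Theta(\gamma^{-d}\,d\ln n)$, with constants that depend only on $\gamma$ and $R$.*

## 8 Conclusions and Further Research

We have determined the exact noise tolerance under two incomparable hypotheses. Under the gap condition of [2], it is $\delta(1-\delta)<2\varepsilon$, and ranking attains it. For arbitrary functions of $\gamma$-unpredictable attributes, it is $(1-2\delta)^d>1-2\gamma$. In the second setting, logarithmically many examples suffice below the threshold, and no number suffices at or above it.

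The price of dropping the gap condition is running time. Ranking is nearly linear in the size of the sample, whereas KNOCKOUT examines $O(n^d)$ sets and must be given the bounds $\gamma$ and $\delta$. Our problem contains learning sparse parities with noise, for which we know of no algorithm with exponent $o(d)$; see [15]. It would be interesting to find natural function classes for which the threshold can be reached faster.

Two further questions remain. First, we do not know whether the additive term $4^d$ or the dependence on $R$ in Theorem 2 can be improved. Second, the threshold is a worst-case statement over all $\gamma$-unpredictable distributions, and more noise can be tolerated when the attributes are known to be independent [3]. The hard instance of Lemma 1 uses an interaction among $2d$ attributes. The exact threshold for distributions known to have only pairwise interactions is not settled by our results.
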